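# Quantum Learning under Silent Oracle Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantum learners whose data oracle skips each call with probability $p$ and gives no sign of having done so. We show that any learner that makes $q$ membership queries can be run with $O(q+pq^2/(1-p))$ faulty queries, and that this is optimal. This improves the $O(q^3\log q)$ bound of Lolck, Mančinska and Paraashar and answers their question on the optimal overhead. For an arbitrary unitary oracle and $p\le 1/2$, we give a module that needs $O(q+pq^2)$ calls if a state that the oracle visibly moves is known, which is again optimal, and $O(q+pq^4)$ calls otherwise. With this module we obtain regret $O(K\log(2T/K)+\sqrt{pKT})$ for quantum $K$-armed bandits, and we prove an $\Omega(\sqrt{pKT})$ lower bound. In all three upper bounds, $p$ can be replaced by any known upper bound on the true fault rate.

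## I. Introduction

Quantum speedups are known for learning from membership queries, for mean estimation, and for multi-armed bandits (MABs) [1]–[3]. In each case the learner reaches its data through a unitary oracle. For example, coherent access to the rewards lowers the regret of a $K$-armed bandit over $T$ rounds from $\Theta(\sqrt{KT})$ to $O(K\log T)$ [3]. Such gains typically rely on long sequences of calls with no measurement in between. This paper asks how much of the gain remains when the oracle occasionally does nothing.

We use the faulty oracle model of Regev and Schiff [4]. Each call is independently replaced by the identity with probability $p$, and the learner is not told which calls were skipped. A classical learner can cope by asking again and comparing the answers. A quantum learner cannot, since looking at an answer destroys the superposition.

Regev and Schiff showed that any constant $p$ removes the quadratic speedup of Grover search. Lolck, Mančinska and Paraashar [5] showed that larger speedups can survive. For the oracle of a Boolean function and a known $p\le1/2$, they replace each of $q$ calls by $O(q^2\log q)$ faulty calls. They note that $\Omega(q)$ are necessary and leave the gap open. Their result does not cover the oracles that prepare examples or rewards, which are general unitaries.

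We address two questions: (i) how many faulty calls are needed to run a given $q$-call learner, and (ii) what is the optimal regret of a quantum bandit with faulty reward oracles?

Our contributions are the following. The call counts are for constant error, and we take $p\le 1/2$ except in the second item.

- We give a *decoy module* for any unitary oracle. It uses $O(m)$ faulty calls in expectation to produce one call with fault rate $O(p/m)$, given a state that the oracle moves by a constant amount. Any $q$-call learner then runs with $O(q+pq^2)$ calls. Without such a state, $O(q+pq^4)$ calls suffice, so every superpolynomial query advantage survives.
- For membership queries we show that $O(q+pq^2/(1-p))$ calls suffice for every $p<1$, with no such state. This closes the gap left in [5].
- We give a quantum MAB algorithm with regret $O(K\log(2T/K)+\sqrt{pKT})$.
- We show that both quadratic bounds and the $\sqrt{pKT}$ term are optimal up to constants.

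### A. Related Work

**Faulty Oracles.** Besides [4], [5], lower bounds for search under other kinds of oracle noise are given in [6]. Our module for membership queries adapts the quantum Zeno interrogation of [7], which Lin and Lin [8] used to prove a quadratic bound in their bomb query model. At $p=1/2$ a faulty call acts as an unread measurement, and the two constructions essentially coincide. We analyze it under skipped calls at an arbitrary unknown rate.

**Error Filtration.** Routing one input through a superposition of many uses of a noisy device is the idea of error filtration [9], [10]. Hiding one register among many also underlies the convex split lemma [11]. Error filtration relies on postselection, and postselecting after each of $q$ calls succeeds with exponentially small probability. Our decoy module uses the same routing with a different final test, whose rejection returns the input *undamaged*. To our knowledge this test is new.

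**Quantum Bandits and Estimation.** We follow the bandit model of [3]. It is shown in [12] that best-arm identification has no speedup when the reward randomness cannot be accessed coherently. Amplitude estimation under depolarizing noise is studied in [13]. Our bandit algorithm borrows the coarse-to-fine schedule of robust phase estimation [14] and the choice of confidence levels in MOSS [15]. Our lower bound uses the freedom to choose a channel's dilation, a standard tool in quantum metrology [16], [17].

### B. Paper Organization

Section II defines the model, and Section III explains why direct remedies fail. Sections IV and V present the two modules, Section VI the bandit algorithm, and Section VII the lower bounds.

## II. Problem Formulation

**Oracle Access.** The data is an unknown unitary $U$ acting on a finite-dimensional query register. A *call* applies $U$, or $U^\dagger$, or the selected version $I\oplus U\oplus U^\dagger$ controlled by a three-level register. Between calls the learner may apply any operation that does not depend on $U$. Our upper bounds for learners that use only one kind of call need only that kind, unless stated otherwise. Our lower bounds allow all three.

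The *membership oracle* of a concept $f$ with bit-string labels is $U|x,y\rangle=|x,y\oplus f(x)\rangle$. It satisfies $U^2=I$.

**Silent Faults.** A call to a unitary $V$ with *fault rate* $p$ applies the channel
$$\rho\mapsto(1-p)V\rho V^\dagger+p\rho .$$
Faults are independent across calls. The learner knows only a bound $\epsilon$ with $p\le\epsilon<1$. We say that a learner is *simulated with error $\delta$* if the output is within trace distance $\delta$ of its fault-free output.

**Probes.** A *probe* is a known state $\chi$ of a query register, possibly entangled with a private register on which $U$ acts trivially. Its *visibility* is
$$\sigma=1-|\langle\chi|U|\chi\rangle|^2 .$$
The visibility is the same for $U^\dagger$, and for a selected call with the control set to $U$. For an oracle that prepares the quantum example $\sum_x\sqrt{\mathcal D(x)}|x,f(x)\rangle$ from $|0\rangle$, the probe $|0\rangle$ has $\sigma\ge1-\mathcal D(0)$.

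**Quantum MAB.** There are $K\ge2$ oracles $U_1,\dots,U_K$ and a known reward observable $Y$ with $0\le Y\le I$ and $Y|0\rangle=0$. Arm $i$ has mean
$$\mu_i=\langle0|U_i^\dagger YU_i|0\rangle .$$
This includes the oracles $U_i|0\rangle=\sum_\omega\sqrt{P_i(\omega)}|\omega\rangle|y_i(\omega)\rangle$ of [3], with $Y$ reading the reward register. We assume nothing about how $U_i$ acts on other states.

In each of $T\ge K$ rounds the learner picks an arm $a_t$ and makes one faulty call to its oracle. It may keep quantum memory between rounds. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_i\mu_i-\mu_{a_t}\Big).$$

## III. Motivation and Challenges

**Repeating the Call.** Making $m$ calls on one register applies $U^k$ for an unknown random $k$. With a membership oracle we could instead collect $m$ answers in separate registers. These then hold zeros on inputs with label $0$ and the fault pattern on inputs with label $1$, so discarding them effectively measures the label.

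**Testing the Oracle.** If we call the oracle on a probe and the probe moves, we know that this call was executed. Since faults are independent, this says nothing about the call that acts on the data.

**Hiding the Call Among Tests.** We make $m$ calls, of which one acts on the data and the others act on probes, and we keep the position of the data call in superposition. If the data call is executed, its position cannot be told apart from the positions of the probes that moved, and these alternatives interfere. If it is skipped, it is the only skipped call among these positions, and there is no interference. An interference test therefore tells the two cases apart without touching the data.

## IV. The Decoy Module

Algorithm 1 replaces one call to a unitary $U$ on the learner's query register $D$.

> **Algorithm 1: Decoy Module**
>
> **Input:** an integer $m\ge1$ and a probe $\chi$.
>
> 1. Prepare registers $P_1,\dots,P_m$ in state $\chi$, and a register $J$ in uniform superposition over $[m]$.
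> 2. For $j=1,\dots,m$, make one call. Using controlled swaps, route it to $D$ if $J=j$ and to $P_j$ otherwise.
> 3. Measure the set $S=\{J\}\cup\{j:P_j\text{ is orthogonal to }\chi\}$, and nothing else.
> 4. Controlled on $J$, swap $P_J$ with $P_{\min S}$.
> 5. Measure whether $J$ is in the state $|S|^{-1/2}\sum_{j\in S}|j\rangle$. Discard $J$ and the probes. If the answer is yes, accept and stop. Otherwise return to step 1.

In step 3, the projector for outcome $S$ is
$$\sum_{j\in S}|j\rangle\langle j|_J\otimes\bigotimes_{k\in S\setminus\{j\}}(I-|\chi\rangle\langle\chi|)_{P_k}\otimes\bigotimes_{k\notin S}|\chi\rangle\langle\chi|_{P_k}.$$
These projectors are orthogonal and sum to the identity. No step uses knowledge of $U$ or $p$.

**Theorem 1.** *Let $\chi$ have visibility $\sigma$. Algorithm 1 makes at most $m/(1-p)$ calls in expectation. It implements exactly one call to $U$ with some fault rate $p'$, and if $\sigma>0$ then*
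$$p'\le\frac{p}{(1-p)^2\sigma m}.$$

*Proof.* We refer to one pass through steps 1–5 as an attempt. Let $\psi$ be a purification of the state of $D$. Write $U\chi=c\chi+sg$, where $g$ is a unit vector orthogonal to $\chi$ and $s^2=\sigma$.

Condition on the set $A\subseteq[m]$ of calls that are executed in the attempt. After step 2, in the branch $J=j$, the data is $U^{\mathbf 1\{j\in A\}}\psi$. The probes indexed by $A\setminus\{j\}$ are in state $c\chi+sg$, and the remaining probes are in state $\chi$.

Let $|B\rangle$ denote the state in which the probes indexed by $B$ equal $g$ and the others equal $\chi$. Outcome $S$ in step 3 leaves the unnormalized state
$$\frac{s^{|S|-1}c^{|A\setminus S|}}{\sqrt m}\sum_{j\in S:\ S\setminus\{j\}\subseteq A}|j\rangle\otimes U^{\mathbf 1\{j\in A\}}\psi\otimes|S\setminus\{j\}\rangle .\tag{1}$$
Step 4 turns $|S\setminus\{j\}\rangle$ into $|S\setminus\{\min S\}\rangle$, which does not depend on $j$. The sum in (1) is nonempty in only two cases.

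- If $S\subseteq A$, every $j\in S$ appears with the same amplitude. The data is exactly $U\psi$, and step 5 accepts with certainty.
- If $S\setminus A=\{j\}$, only this $j$ appears. The data is exactly $\psi$, and step 5 accepts with probability $1/|S|$.

In both cases the data is in a product state with the discarded registers, and no probability depends on $\psi$.

The outcome $S$ has the same distribution as it would if $J$ were measured and each probe were tested separately. In that experiment the second case is the event $J\notin A$, which has probability $p$. Given this event, $|S|-1$ is binomial with parameters $m-1$ and $r=(1-p)\sigma$. Let $\kappa$ be the conditional expectation of $1/|S|$. For $r>0$,
$$\kappa=\frac{1-(1-r)^m}{mr}\le\frac1{mr}.$$

Thus an attempt accepts with data $U\psi$ with probability $1-p$, and accepts with data $\psi$ with probability $p\kappa$. Otherwise it rejects and leaves $\psi$ intact. Attempts are independent, so their expected number is at most $1/(1-p)$, and
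$$p'=\frac{p\kappa}{1-p+p\kappa}\le\frac{p}{(1-p)^2\sigma m}.\qquad\blacksquare$$

**Corollary 1.** *Given a probe of visibility at least $\sigma_0$, any $q$-call learner can be simulated with error $\delta$ using an expected number of calls at most*
$$\frac{q}{1-\epsilon}+\frac{\epsilon q^2}{(1-\epsilon)^3\,\delta\,\sigma_0}.$$

*Proof.* Replace each call by Algorithm 1 with $m=1+\lfloor\epsilon q/((1-\epsilon)^2\delta\sigma_0)\rfloor$. With probability at least $1-qp'\ge1-\delta$, none of the $q$ simulated calls is skipped. $\blacksquare$

If no probe is given, we can build one from the learner itself.

**Corollary 2.** *Any learner that makes $q$ calls to an arbitrary unitary $U$ can be simulated with error $\delta$ using an expected number of calls at most*
$$\frac{q}{1-\epsilon}+\frac{8\epsilon q^4}{(1-\epsilon)^3\delta^3}.$$

A learner that mixes kinds of calls is covered by treating all of them as selected calls.

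*Proof.* Defer the learner's measurements to the end. Let $\psi_t$ be its state before call $t$ in the *idle run*, in which every call is replaced by the identity. These states are known. Run the simulation of Corollary 1 with
$$\chi=\frac1{\sqrt q}\sum_{t=1}^q|t\rangle\otimes\psi_t,\qquad \sigma_0=\frac{\delta^2}{8q^2}.$$
If the visibility $\sigma$ of $\chi$ is at least $\sigma_0$, we are done.

Suppose that $\sigma<\sigma_0$. Multiplying $U$ by a global phase changes no channel, so we may assume that $c=\langle\chi|U|\chi\rangle\ge0$. Then
$$\frac1q\sum_t\|(U-I)\psi_t\|^2=2(1-c)\le2\sigma .$$
Consider a run in which an arbitrary subset of the calls is executed. Call $t$ increases its Euclidean distance from the idle run by at most $\|(U-I)\psi_t\|$. By Cauchy–Schwarz, it ends within $q\sqrt{2\sigma}\le\delta/2$ of the idle run.

The fault-free run is one such run, and by Theorem 1 the simulation is a mixture of such runs. Their trace distance is therefore at most $\delta$. $\blacksquare$

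**Observation.** The module also tolerates correlated faults. For any set $A$ fixed before an attempt, the proof of Theorem 1 shows that a correct acceptance has probability $|A|/m$, while a false one has probability at most $(1-|A|/m)/((|A|+1)\sigma)$.

## V. The Zeno Module for Membership Queries

A concept may be zero on almost all inputs, so a good probe may be hard to find. When $U^2=I$, controlled calls let us do without one. For a membership oracle, a controlled call costs one plain call: when the control is $0$, we swap the answer register with a uniform superposition of labels, which $U$ leaves unchanged, and swap back after the call.

> **Algorithm 2: Zeno Module**
>
> **Input:** an even integer $m\ge2$.
>
> 1. Prepare a qubit in state $|0\rangle$.
> 2. Repeat $m$ times: rotate the qubit by the angle $\pi/m$ in the real plane of $|0\rangle,|1\rangle$, then call $U$ on $D$ controlled on the qubit.
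> 3. Discard the qubit.

**Theorem 2.** *If $U^2=I$, Algorithm 2 implements exactly one call to $U$ with fault rate*
$$p'\le\frac{\pi^2p}{2(1-p)m}.$$
*Hence any learner that makes $q$ membership queries can be simulated with error $\delta$ using at most $2q+5\epsilon q^2/((1-\epsilon)\delta)$ faulty queries.*

*Proof.* We treat the two eigenspaces of $U$ separately. On the $+1$ eigenspace the calls do nothing, and the qubit ends in $-|0\rangle$.

On the $-1$ eigenspace, write the qubit as $\cos\alpha|0\rangle+\sin\alpha|1\rangle$. A rotation adds $\pi/m$ to $\alpha$, and an executed call negates $\alpha$. Let $s_j$ be $+1$ if an even number of the calls before call $j$ were executed, and $-1$ otherwise. The final angle is $\pm\pi X/m$, where $X=\sum_{j=1}^ms_j$.

Discarding the qubit therefore preserves the diagonal blocks of the learner's density matrix with respect to the two eigenspaces. It multiplies the off-diagonal blocks by $-\mathbb E\cos(\pi X/m)$. A call with fault rate $p'$ also preserves the diagonal blocks, and multiplies the others by $-(1-2p')$. The two channels agree for
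$$p'=\mathbb E\sin^2\Big(\frac{\pi X}{2m}\Big)\le\frac{\pi^2\,\mathbb EX^2}{4m^2}.$$

Let $\lambda=2p-1$. Since $\mathbb E[s_js_k]=\lambda^{|j-k|}$,
$$\mathbb EX^2=m\,\frac{1+\lambda}{1-\lambda}-\frac{2\lambda(1-\lambda^m)}{(1-\lambda)^2}.$$
The first term equals $mp/(1-p)$. If $\lambda\ge0$, the second term only lowers the total. If $\lambda<0$, then $2|\lambda|/(1+|\lambda|)^2\le1/2$, and since $m$ is even, $1-\lambda^m\le m(1-|\lambda|)=2mp$. In both cases $\mathbb EX^2\le2mp/(1-p)$, which gives the bound on $p'$.

For the last claim, take the smallest even $m\ge2$ that is at least $\pi^2\epsilon q/(2(1-\epsilon)\delta)$. Then $qp'\le\delta$. $\blacksquare$

## VI. The Decoy UCB Algorithm

Reward oracles need not satisfy $U^2=I$, so we use the decoy module with the probe $|0\rangle$. This probe may have low visibility. In that case, however, the mean is small and needs fewer calls to estimate, and the two effects cancel. In this section $\epsilon\le1/2$, and $O(\cdot)$ hides universal constants.

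We use amplitude estimation [2, Theorem 12]. For any positive integer $M$, it makes at most $2M$ fault-free calls to $U$ and $U^\dagger$ and, with probability at least $8/\pi^2$, returns $\tilde\mu$ such that
$$|\tilde\mu-\mu|\le\frac{2\pi\sqrt{\mu(1-\mu)}}{M}+\frac{\pi^2}{M^2}.\tag{2}$$
It applies to $\mu=\langle0|U^\dagger YU|0\rangle$ after a known rotation that sets an extra qubit to $1$ with amplitude $\sqrt Y$.

**Lemma 1.** *For $\Delta\in(0,1]$, the mean of an arm can be estimated to within $\Delta$, with probability at least $2/3$, using $O(1/\Delta+\epsilon/\Delta^2)$ faulty calls.*

*Proof.* Let $\sigma$ be the visibility of $|0\rangle$. Since $Y\le I-|0\rangle\langle0|$, we have $\mu\le\sigma$.

One faulty call on $|0\rangle$, followed by a measurement, gives a nonzero outcome with probability $r=(1-p)\sigma\in[\sigma/2,\sigma]$. Let $\hat r$ be the frequency of this event in $\lceil1600/\Delta\rceil$ trials. By Chebyshev's inequality, with probability at least $0.99$,
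$$|\hat r-r|\le\tfrac12\max\{r,\Delta/4\}.\tag{3}$$

If $\hat r\le\Delta/4$, we output $0$. Under (3) we then have $r\le\Delta/2$, and so $\mu\le\Delta$.

If $\hat r>\Delta/4$, then (3) gives $\hat r/2\le r\le2\hat r$, and so $\hat r/2\le\sigma\le4\hat r$. Take $M=\lceil40\sqrt{\hat r}/\Delta\rceil$. Since $\mu\le4\hat r$, the right side of (2) is at most $\Delta$. We simulate amplitude estimation by Corollary 1 with $\sigma_0=\hat r/2$ and $\delta=0.01$. Whether or not (3) holds, the expected number of calls is
$$O(M+\epsilon M^2/\hat r)=O(1/\Delta+\epsilon/\Delta^2).$$
We abort and output $0$ after $100$ times this many calls. By Markov's inequality and a union bound, the estimate is accurate with probability at least $8/\pi^2-0.03>2/3$. $\blacksquare$

The next lemma controls the size of the error when the estimate is inaccurate.

**Lemma 2.** *There is a universal constant $C\ge1$ such that, for all integers $\ell\ge1$ and $h\ge0$, some estimator $\hat\mu$ uses at most $C(h+1)(2^\ell+\epsilon4^\ell)$ faulty calls and satisfies*
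$$\mathbb E\big(|\hat\mu-\mu|-2^{-\ell}\big)^+\le2^{-\ell-h}.$$

*Proof.* Set $x_0=0$. For $k=1,\dots,\ell$, let $y_k$ be the median of $O(\ell-k+h+1)$ independent estimates from Lemma 1 with $\Delta=2^{-k}$. By Hoeffding's inequality, we can ensure that stage $k$ fails, meaning $|y_k-\mu|>2^{-k}$, with probability at most $4^{k-\ell}2^{-h}/12$. Let $x_k$ be the point of $[x_{k-1}-2^{1-k},x_{k-1}+2^{1-k}]$ nearest to $y_k$, and output $x_\ell$.

If stages $1,\dots,k$ succeed, then by induction $\mu$ lies in this interval and $|x_k-\mu|\le2^{-k}$. If stage $k$ is the first to fail, then
$$|x_\ell-\mu|\le2^{1-k}+\sum_{j\ge k}2^{1-j}=6\cdot2^{-k}.$$
The expectation in the lemma is thus at most $\sum_{k\le\ell}6\cdot2^{-k}\cdot4^{k-\ell}2^{-h}/12\le2^{-\ell-h}$. The number of calls is $\sum_{k\le\ell}O((\ell-k+h+1)(2^k+\epsilon4^k))$, which is of the order of its last term. $\blacksquare$

We now set
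$$\Delta_*=\frac KT+\sqrt{\frac{\epsilon K}T},\qquad L=\max\{0,\lceil\log_2(1/\Delta_*)\rceil\},$$
$$h_\ell=2(L-\ell)^+,\qquad n_\ell=\lceil C(h_\ell+1)(2^\ell+\epsilon4^\ell)\rceil .$$
Note that $\Delta_*/2\le2^{-L}\le\Delta_*$ and $n_{\ell+1}\le4n_\ell$.

> **Algorithm 3: Decoy UCB**
>
> - Initialize $\ell_i=0$ and $\hat\mu_i=0$ for every arm.
> - Until $T$ rounds have passed:
>   - Pick an arm $i$ with the largest index $\hat\mu_i+2^{-\ell_i}$, and increase $\ell_i$ by one.
>   - Run the estimator of Lemma 2 on arm $i$ with parameters $(\ell_i,h_{\ell_i})$, padded to exactly $n_{\ell_i}$ rounds.
>   - Replace $\hat\mu_i$ by the result.

**Theorem 3.** *If $p\le\epsilon\le1/2$, Algorithm 3 achieves*
$$\mathbb E[R_T]=O\Big(K\log\frac{2T}K+\sqrt{\epsilon KT}\Big).$$

*Proof.* We refer to the run of the estimator on arm $i$ at level $\ell$ as block $(i,\ell)$. Blocks use fresh registers, so we may regard their results $\hat\mu_{i,\ell}$ as independent variables drawn in advance. Define
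$$Z_{i,\ell}=\big(|\hat\mu_{i,\ell}-\mu_i|-2^{-\ell}\big)^+,\qquad Z_{i,0}=0 .$$
By Lemma 2, $\mathbb EZ_{i,\ell}\le2^{-L-|\ell-L|}\le\Delta_*$. Fix a best arm $i^\star$ and let $Z=\sum_\ell Z_{i^\star,\ell}$. Then $\mathbb EZ\le3\Delta_*$, and the index of $i^\star$ is always at least $\mu_{i^\star}-Z$.

Let $\Delta_i=\mu_{i^\star}-\mu_i$. When block $(i,\ell+1)$ starts, arm $i$ has the largest index, so
$$\Delta_i\le2^{1-\ell}+Z_{i,\ell}+Z .$$
Hence at least one of the following holds:

(a) $\Delta_i\le2^{3-L}$;

(b) $\Delta_i\le2Z+2Z_{i,\ell}$;

(c) $2^{3-L}<\Delta_i\le2^{2-\ell}$.

Blocks of type (a) contribute at most $8T\Delta_*$ to the regret.

For type (b), the term $2Z$ contributes at most $6T\Delta_*$ in expectation. For the other term, let $E_{i,\ell}$ be the event that block $(i,\ell)$ starts with at least $n_\ell$ rounds left. For $\ell\ge1$ this event is necessary for block $(i,\ell+1)$ to start. It is independent of $Z_{i,\ell}$, and $\sum_{i,\ell}n_\ell\mathbf 1\{E_{i,\ell}\}\le T$. The expected contribution is therefore at most
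$$2\sum_{i}\sum_{\ell\ge1}n_{\ell+1}\,\mathbb P[E_{i,\ell}]\,\mathbb EZ_{i,\ell}\le8T\Delta_* .$$

For type (c), fix an arm with $\Delta_i>2^{3-L}$, and let $k$ be the largest integer with $\Delta_i\le2^{3-k}$. Then $k<L$, and only the blocks $(i,1),\dots,(i,k)$ can be of type (c). They contribute at most
$$2^{3-k}\sum_{j\le k}n_j=O\big((L-k+1)(1+\epsilon2^k)\big)=O(L+\epsilon2^L).$$

Summing over arms gives $\mathbb E[R_T]=O(T\Delta_*+KL+\epsilon K/\Delta_*)$. Substituting $\Delta_*$ and $L\le\log_2(2T/K)$ proves the theorem. $\blacksquare$

**Observation.** If $p>1/2$ is known, plain sampling suffices. Measuring $Y$ after one call and dividing by $1-p$ gives an unbiased estimate of the mean with variance at most $1/(1-p)$. So Lemma 1 holds with $p/(1-p)$ in place of $\epsilon$, and the same proof gives regret $O(K\log(2T/K)+\sqrt{pKT/(1-p)})$. (If $pK/(1-p)>T$, this bound is trivial.)

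## VII. Lower Bounds

Throughout this section $p\in(0,1)$ is known to the learner. Let $U_\theta$ be the real rotation of a qubit by the angle $\theta$. With $Y=|1\rangle\langle1|$, it is a reward oracle with mean $\sin^2\theta$.

**Lemma 3.** *Let $\theta=\pi/4$ and $\theta'=\theta+x$, where $0<x\le\pi/4$. For any procedure that makes at most $n$ faulty calls, the output distributions under $U_\theta$ and $U_{\theta'}$ have total variation distance at most*
$$x\sqrt{\frac{n(1-p)}{2p}} .$$

*Proof.* By deferring measurements and adding idle calls, we may assume that the procedure is unitary and makes exactly $n$ selected calls. A selected call to $U_\theta$ equals $e^{\mathrm i\theta G}$, where $G$ is a fixed Hermitian matrix with eigenvalues in $\{-1,0,1\}$.

For any angle $\beta$, the two faulty calls are obtained by tracing out a fresh environment qubit from the isometries
$$V=\sqrt p\,I\otimes|0\rangle+\sqrt{1-p}\,e^{\mathrm i\theta G}\otimes|1\rangle,$$
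$$V'=\sqrt p\,I\otimes(\cos\beta|0\rangle+\sin\beta|1\rangle)+\sqrt{1-p}\,e^{\mathrm i\theta'G}\otimes(-\sin\beta|0\rangle+\cos\beta|1\rangle).$$
Multiplying out,
$$V^\dagger V'=\cos\beta\,I+(1-p)\cos\beta\,(e^{\mathrm ixG}-I)-\sqrt{p(1-p)}\,\sin\beta\,(e^{\mathrm i\theta'G}-e^{-\mathrm i\theta G}).$$
For $k\in\{-1,0,1\}$ we have
$$e^{\mathrm ikx}-1=2\mathrm ik\,e^{\mathrm ikx/2}\sin\frac x2,\qquad e^{\mathrm ik\theta'}-e^{-\mathrm ik\theta}=2\mathrm ik\,e^{\mathrm ikx/2}\sin\Big(\theta+\frac x2\Big).$$
Hence $V^\dagger V'=\cos\beta\,I$ if we choose $\beta\in(0,\pi/2)$ with
$$\tan\beta=\sqrt{\frac{1-p}p}\cdot\frac{\sin(x/2)}{\sin(\theta+x/2)}\le x\sqrt{\frac{1-p}{2p}} .$$

Each call then multiplies the inner product of the two purified states by $\cos\beta$, and the learner's operations preserve it. The final trace distance is at most $\sqrt{1-\cos^{2n}\beta}\le\sqrt n\tan\beta$. $\blacksquare$

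**Theorem 4.** *For every quantum MAB policy and all $T\ge K\ge2$, there is an instance on which*
$$\mathbb E[R_T]\ge c\,\min\Big\{T,\sqrt{\frac{pKT}{1-p}}\Big\},$$
*where $c>0$ is a universal constant.*

*Proof.* We combine Lemma 3 with the usual two-instance argument [18, Chapter 15]. Set
$$n=\Big\lfloor\frac{8T}{K-1}\Big\rfloor,\qquad x=\min\Big\{\frac\pi4,\sqrt{\frac{p}{32(1-p)n}}\Big\},\qquad\Delta=\frac{\sin2x}4\ge\frac x4 .$$
In instance $\nu$, arm $1$ is a rotation with mean $1/2+\Delta$, and every other arm is $U_{\pi/4}$, with mean $1/2$. Let $N_j$ be the number of rounds in which arm $j$ is picked. Some arm $i\ne1$ has $\mathbb E_\nu N_i\le T/(K-1)$, so $\mathbb P_\nu[N_i>n]\le1/8$. Instance $\nu'$ replaces this arm by $U_{\pi/4+x}$, whose mean is $1/2+2\Delta$.

If $\mathbb P_\nu[N_1<T/2]\ge1/2$, the expected regret on $\nu$ is at least $\Delta T/4$.

Otherwise, the event $E=\{N_1\ge T/2,\ N_i\le n\}$ has $\mathbb P_\nu[E]\ge3/8$. We can decide $E$ with at most $n$ calls to arm $i$, by simulating the other arms and stopping the policy if it asks for call $n+1$. By Lemma 3, $\mathbb P_{\nu'}[E]\ge3/8-1/8=1/4$. Arm $1$ has gap $\Delta$ in $\nu'$, so the expected regret on $\nu'$ is at least $\Delta T/8$.

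In either case the regret is at least $xT/32$. The claim follows from $n\le16T/K$. $\blacksquare$

Theorems 3 and 4 show that the minimax regret is $\Theta(\sqrt{pKT})$ whenever $(K/T)\log^2(2T/K)\le p\le1/2$. In particular, any fixed positive fault rate rules out logarithmic worst-case regret.

We finally show that the two modules cannot be improved.

**Theorem 5.** *For every $q\ge2$, in each of the following settings there is a task that can be solved with probability at least $0.9$ using $O(q)$ fault-free calls, but needs $\Omega(q+pq^2/(1-p))$ faulty calls to be solved with probability $2/3$:*

*(a) unitary oracles with a known probe of visibility at least $1/2$;*

*(b) exact learning from membership queries.*

*Proof.* (a) The task is to distinguish $U_{\pi/4}$ from $U_{\pi/4+x}$, where $x=\pi/(2q)$. The probe $|0\rangle$ has visibility at least $1/2$ for both. Applying the oracle $q$ times to $|0\rangle$ gives orthogonal states in the two cases.

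Success with $n$ faulty calls requires total variation distance at least $1/3$, so Lemma 3 gives $n\ge pq^2/(12(1-p))$. Also, the two selected calls differ by at most $x$ in operator norm. Hence $nx\ge1/3$, and $n=\Omega(q)$.

(b) This part is the bound of [4], whose argument we recall. Let $N=q^2$, and let the concept class consist of the empty set and the $N$ singletons of $[N]$. Without faults, $\Theta(q)$ queries are sufficient [19] and necessary [20]. They remain necessary with faults, which a fault-free learner can simulate.

For the singleton $\{k\}$, a call applies $U_k=I-2\Pi_k$, where the projectors $\Pi_k$ are mutually orthogonal. The faulty call has Kraus operators
$$F_k=pI+(1-p)U_k\qquad\text{and}\qquad\sqrt{p(1-p)}\,(I-U_k).$$
Let $\psi_t$ be the learner's state before call $t$ on the empty concept. Let $\phi_t^k$ be the vector obtained by using $F_k$ for every call, and put $e_t^k=\psi_t-\phi_t^k$.

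With $\lambda=2p-1$, call $t$ changes $\Pi_ke_t^k$ into $\lambda\Pi_ke_t^k+(1-\lambda)\Pi_k\psi_t$ and leaves the rest of $e_t^k$ unchanged. By Cauchy–Schwarz,
$$\|e_{t+1}^k\|^2\le\|e_t^k\|^2+\frac{(1-\lambda)^2}{1-\lambda^2}\|\Pi_k\psi_t\|^2=\|e_t^k\|^2+\frac{1-p}p\|\Pi_k\psi_t\|^2 .$$
After $n$ calls, therefore, the final vectors satisfy $\sum_k\|e^k\|^2\le n(1-p)/p$.

Let $Q$ project onto the answer "empty". The final state on $\{k\}$ dominates $|\phi^k\rangle\langle\phi^k|$, so success requires $\|Q\psi\|^2\ge2/3$ and $\|Q\phi^k\|^2\le1/3$. Hence $\|e^k\|^2\ge(\sqrt{2/3}-\sqrt{1/3})^2>1/20$ for every $k$, and $n\ge pN/(20(1-p))$. $\blacksquare$

At constant error, Markov's inequality turns an expected number of calls into a fixed budget of the same order. Thus Theorem 2 is optimal for every $p<1$, and Corollary 1 is optimal for $p\le1/2$ and constant visibility.

Two points are not settled here. For general oracles with no known probe, the number of calls at constant $p$ lies between order $q^2$ and order $q^4$. We also do not prove a lower bound for the $K\log(2T/K)$ term of Theorem 3, which is the fault-free part of the regret bound.
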